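# Sample Average Approximation with Scrambled Nets: Large Deviations at Speed $N^2$ for Monte-Carlo Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte-Carlo acquisition functions are commonly optimized by fixing $N$ Gaussian base samples and maximizing the resulting average. Balandat et al. bound the probability that the maximizer misses the true solution set by $Ke^{-\beta N}$, and state the same bound for scrambled quasi-Monte Carlo samples. We prove that scrambled samples achieve $Ke^{-\beta N^2}$, under weaker assumptions on the model. The result also holds for the one-shot Knowledge Gradient, for which a rate was left open. It follows from a non-asymptotic inequality whose exponent has the best possible constant for Sobol' points. We then prove a large deviation principle that gives the exact failure exponent of each problem, at speed $N^{2/p}$ for utilities with growth of order $p$. The exponent depends on how uniform points are turned into Gaussians. In dimension $s$, a radial map improves the worst-case exponent of the inverse CDF by the factor $2s$, and is optimal among all samplers with Gaussian marginals.

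## 1 Introduction

Bayesian optimization (BO) selects expensive experiments by maximizing an acquisition function, which is an expectation under a surrogate model. For batch and look-ahead methods this expectation is usually estimated by Monte Carlo (MC). The BoTorch framework of Balandat et al. [1] draws the base samples once and maximizes the resulting deterministic function. This is sample average approximation (SAA).

The main theorem of [1] shows that SAA is consistent and that its failure probability is at most $Ke^{-\beta N}$. Its variant for randomized quasi-Monte Carlo (RQMC), Theorem 1(q) of [1], has the same conclusion, although RQMC performs much better in the experiments. That paper leaves open both the theoretical gain from RQMC and an RQMC rate for the Knowledge Gradient (KG). We answer both questions for the failure probability. Our contributions are:

- A bound $Ke^{-\beta N^2}$ for scrambled $(t,s)$-sequences, for myopic acquisition functions and for KG, with no differentiability assumption on the prior. Already for Expected Improvement (EI), the speed is in general at most $N$ for i.i.d. samples, and at most $N^2$ for any sampler with Gaussian marginals.
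- A non-asymptotic inequality which, for Sobol' points, has the sharp constant in the exponent and the sharp order of the accuracy threshold.
- A large deviation principle for the whole sampled acquisition function, with an explicit rate function. It also covers utilities that are not Lipschitz.
- An exact comparison of the inverse CDF, Box–Muller and radial maps, of which the last is minimax optimal.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the convergence results and Section 5 the exact exponents. All proofs are in the appendix.

## 2 Background and Related Work

Exponential bounds for SAA with independent samples are classical [2, 3]. Homem-de-Mello [4] transfers pointwise rates to optimizers under non-i.i.d. sampling, and [5] gives large deviation bounds at speed $N$ for Latin hypercube sampling. For RQMC, consistency is proved in [6] and, using the strong law of Owen and Rudolf [7], in [1, 8]. Mean error rates for unbounded or non-smooth integrands appear in [9, 10], and [11] improves error quantiles by robust aggregation of independent RQMC replicates. We know of no earlier bound at speed $N^2$, or large deviation principle, for SAA with scrambled nets.

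Several ingredients of our proofs have precedents. Controlling a stochastic program by the worst error over Lipschitz functions is standard in scenario generation [12]. On the unit cube, the optimal order of that error is $N^{-1/s}$ (see, e.g., [13]), and the optimal order for convex functions is $N^{-2/s}$ [14]. Our threshold example uses Bakhvalov's bump construction [15]. Clipping an integrand near the boundary is in the spirit of Owen [9], and splitting a net into subnets to integrate over $\mathbb R^s$ is used by Dick [16]. Radial stratification is described in [17], and [18] compares Box–Muller with the inverse CDF for low-discrepancy points.

The closest relative of our large deviation principle is the big-jump principle for i.i.d. stretched-exponential sums, due to Nagaev [19], with a recent multivariate version by Gantert, Prochno and Tuchel [20]. There, a few summands dominate because their tails are heavy. Here they dominate even with Gaussian tails, because the net rules out any collective deviation.

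## 3 Monte-Carlo Acquisition Functions and Scrambled Base Samples

Let $\mathcal X$ be a nonempty set. In BO, $\mathcal X=\mathbb X^q$ consists of batches of $q$ design points. We consider
$$
\alpha(x)=\mathbb E\,A(x,\epsilon),\qquad \hat\alpha_N(x)=\frac1N\sum_{i=1}^N A(x,\epsilon^i),\qquad \epsilon\sim\mathcal N(0,I_s),
$$
with $A(\cdot,0)$ bounded. For a Gaussian process (GP) with posterior mean $\mu(x)$ and covariance $\Sigma(x)=L(x)L(x)^T$,
$$
A(x,\epsilon)=F\bigl(\mu(x)+L(x)\epsilon\bigr), \tag{1}
$$
where $F$ is the utility composed with the objective $g$. A model with $m$ outputs has $s=qm$.

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm on $\mathcal X$. Let $\alpha^*=\sup\alpha$, $\hat\alpha_N^*=\sup\hat\alpha_N$ and $\mathcal X^*=\arg\max\alpha$, and let $\rho=\alpha^*-\alpha$ be the optimality gap. The SAA solution $\hat x_N$ is any measurable choice with $\hat\alpha_N(\hat x_N)\ge\hat\alpha_N^*-\eta_N$, for deterministic tolerances $0\le\eta_N\to0$. Then
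$$
|\hat\alpha_N^*-\alpha^*|\le\|\hat\alpha_N-\alpha\|,\qquad \rho(\hat x_N)\le2\|\hat\alpha_N-\alpha\|+\eta_N. \tag{2}
$$

**Integrands.** Let $\mathcal F_1$ be the 1-Lipschitz functions on $\mathbb R^s$. Let $\mathcal F_2$ consist of those members of $\mathcal F_1$ that are a difference of two convex members of $\mathcal F_1$. We say that $A$ has *order $\nu\in\{1,2\}$ with constant $\Lambda>0$* if $A(x,\cdot)/\Lambda\in\mathcal F_\nu$ for every $x$.

**Base samples.** A $(t,n,s)$-net in base $b$ has $b^n$ points in $[0,1)^s$, with exactly $b^t$ in each $b$-adic box of volume $b^{t-n}$. A sequence $(v^i)_{i\ge1}$ is a $(t,s)$-sequence if every block $kb^n<i\le(k+1)b^n$ with $n\ge t$ is such a net. Let $\tau\le t$ be the least integer such that each coordinate is a $(\tau,1)$-sequence. Sobol' and Faure sequences have $\tau=0$ [21].

By a *scrambled* sequence we mean a randomization $(u^i)$ of $(v^i)$ with the following properties.

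- **(S1)** Almost surely, $(u^i)$ is a $(t,s)$-sequence whose coordinates are $(\tau,1)$-sequences.
- **(S2)** The coordinate sequences $(u^i_j)_{i\ge1}$ are independent over $j$, and each $u^i_j$ is uniform on $(0,1)$.
- **(S3)** If $v^i_j$ and $v^k_j$ have the same first digit, then so do $u^i_j$ and $u^k_j$. Otherwise $(u^i_j,u^k_j)$ is uniform on the pairs with different first digits, where its density is $b/(b-1)\in[1,2]$.

These are standard properties of Owen's nested uniform scramble [22]. They also hold in prime base for Matoušek's linear scramble with a digital shift [23]. We write $\Phi$ for the standard normal CDF, applied coordinatewise, and $\bar\Phi=1-\Phi$.

## 4 Sample Average Approximation with Scrambled Nets

### 4.1 Convergence for General MC Acquisition Functions

Put $r_N=N^{-\nu/s}$ if $s>\nu$, and $r_N=N^{-1}\log^4(eN)$ if $s\le\nu$.

**Theorem 1.** *Suppose (i) $A$ has order $\nu$ with constant $\Lambda$, and (ii) $\epsilon^i=\Phi^{-1}(u^i)$ for a scrambled $(t,s)$-sequence in base $b$. There is $C=C(b,t,s)$ such that, for all $N\ge1$ and $\delta>0$,*
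$$
\mathbb P\Bigl(\|\hat\alpha_N-\alpha\|>\Lambda(Cr_N+\delta)\Bigr)\le\exp\Bigl(-\frac{N^2\delta^2}{4s\,b^{2\tau}}\Bigr). \tag{3}
$$
*In particular,*

1. *$|\hat\alpha_N^*-\alpha^*|=O(r_N)$ and $\rho(\hat x_N)=O(r_N+\eta_N)$ a.s.*

*If also (iii) $\mathcal X$ is a compact metric space and $\alpha$ is continuous, then*

2. *$\operatorname{dist}(\hat x_N,\mathcal X^*)\to0$ a.s., and*
3. *for every $\delta>0$ there are $K<\infty$ and $\beta>0$ with $\mathbb P(\operatorname{dist}(\hat x_N,\mathcal X^*)>\delta)\le Ke^{-\beta N^2}$ for all $N\ge1$.*

For the model (1), conditions (i) and (iii) hold whenever $\mathbb X$ is compact, the prior mean and covariance are continuous, and $F$ is Lipschitz. Indeed, one can take $\nu=1$ and $\Lambda=\operatorname{Lip}(F)\sup_x\|\Sigma(x)\|_{\rm op}^{1/2}$. The function $\alpha$ is continuous because it is unchanged when $L(x)$ is replaced by the continuous root $\Sigma(x)^{1/2}$. Parallel EI and noisy EI with affine objectives have order 2.

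Theorem 1 thus strengthens Theorem 1(q) of [1] while dropping its assumptions on differentiability and gain coefficients. It needs no regularity of $x\mapsto L(x)$, which can fail for the Cholesky factor when points of a batch coincide. The bound (3) does not depend on the dimension of $\mathbb X$.

The speed $N^2$ is the best possible, and independent sampling cannot reach it. The next result shows this for EI, which is the case $p=1$ of generalized EI [24].

**Proposition 1.** *Let $s=1$, $p>0$ and $A(x,\epsilon)=(\mu(x)+\sigma(x)\epsilon-f^*)_+^p$, with $\mu$ and $\sigma\ge0$ bounded. Suppose that $U\subsetneq\mathcal X$ contains a point $x_0$ with $\sigma(x_0)>\sup_{x\notin U}\sigma(x)$. There is $B<\infty$ such that, for all $N$ and all base samples with $\mathcal N(0,1)$ marginals,*
$$\mathbb P(\hat x_N\in U)\ge e^{-BN^{2/p}}.$$
*For i.i.d. base samples one also has $\mathbb P(\hat x_N\in U)\ge e^{-BN}$.*

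For $U=\{x:\operatorname{dist}(x,\mathcal X^*)>\delta\}$, the hypothesis says that the posterior variance is largest away from the maximizers of $\alpha$.

### 4.2 Convergence for the One-Shot Knowledge Gradient

Let $\Sigma^\sigma(x)$ be the predictive covariance of the noisy observations at the batch $x$, with Cholesky factor $L^\sigma(x)$. Let $\mathcal D_{x,\epsilon}$ be the data augmented by the observation $\mu(x)+L^\sigma(x)\epsilon$. Up to an additive constant, KG and its one-shot approximation [1, Section 4.2] correspond to
$$
A_{\rm KG}(x,\epsilon)=\max_{x'\in\mathbb X}\mathbb E\bigl[g(f(x'))\mid\mathcal D_{x,\epsilon}\bigr].
$$

**Theorem 2.** *Suppose (i) $\mathbb X$ is compact, (ii) $f$ has a GP prior with continuous mean and covariance, and $\Sigma^\sigma$ is continuous and invertible, and (iii) $g$ is Lipschitz. For base samples as in Theorem 1, all conclusions of Theorem 1 hold for KG with $\nu=1$ and*
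$$\Lambda=\operatorname{Lip}(g)\max_{x'\in\mathbb X}\|\Sigma(x')\|_{\rm op}^{1/2}.$$
*If $g$ is convex, they hold with $\nu=2$.*

Theorem 2(q) of [1] gives consistency for affine $g$, without a rate. Invertibility of $\Sigma^\sigma$ is used in that analysis as well.

### 4.3 Sharpness of the Constant and the Threshold

Define
$$
\Delta_N(\varphi)=\frac1N\sum_{i=1}^N\varphi(\epsilon^i)-\mathbb E\varphi(\epsilon),\qquad \pi^\nu_N(\delta)=\sup_{\varphi\in\mathcal F_\nu}\mathbb P\bigl(\Delta_N(\varphi)>\delta\bigr).
$$
Lower bounds on $\pi_N^\nu$ also apply to optimizers. Take $\mathcal X=\{-1,1\}$ and $A(x,\epsilon)=x(\varphi(\epsilon)-\mathbb E\varphi-\delta)$. The exact SAA maximizer then has gap $2\delta$ whenever $\Delta_N(\varphi)>\delta$, which matches (2).

**Theorem 3.** *Take base samples as in Theorem 1, with $\tau=0$ and $s>\nu$.*

1. *If $\delta_NN^{\nu/s}\to\infty$, then $\log\pi_N^\nu(\delta_N)=-(1+o(1))\,N^2\delta_N^2/(4s)$.*
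2. *For the nested uniform scramble there are $c,C'>0$ with $\pi_N^\nu(cN^{-\nu/s})\ge\exp(-C'N^{1/s})$ for all $N$.*

The constant $4s$ in (3) is therefore exact. Moreover, $r_N$ cannot be replaced by $o(N^{-\nu/s})$, since $1/s<2-2\nu/s$.

## 5 Exact Exponents and the Choice of Gaussian Map

In this section $\tau=0$. We allow two kinds of map from scrambled points to Gaussians. Each splits a vector into $\kappa$ components, which we call *slots*:
$$\epsilon=\sum_{a=1}^\kappa P_a\epsilon,\qquad|\epsilon|^2=\sum_{a=1}^\kappa|P_a\epsilon|^2.$$

- **Inverse CDF.** Here $\kappa=2s$. The slots are the pairs $a=(j,\pm)$, with $P_a\epsilon=\pm(\pm\epsilon_j)_+\,e_j$, where $e_j$ is the $j$th unit vector.
- **Block maps.** The coordinates of $\mathbb R^s$ are split into $\kappa$ blocks, and $P_a$ projects onto block $a$. A block of dimension $d$ is generated as $\chi_d^{-1}(u)\,\theta(w)$. Here $\chi_d$ is the CDF of the chi distribution, $u$ is one coordinate of the sequence, and $w$ is a group of further coordinates. The map $\theta$ is a.e. continuous and sends the uniform law to the uniform law on the unit sphere. Different blocks use disjoint coordinates, and the sequence has as many coordinates as are needed.

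*Box–Muller*, for even $s$, is the block map with $d=2$ and $\kappa=s/2$. The *radial map* has $\kappa=1$ and $\theta(w)=\Phi^{-1}(w)/|\Phi^{-1}(w)|$, and uses a sequence of dimension $s+1$.

### 5.1 A Large Deviation Principle

Let $\mathbb B$ be the Banach space of bounded functions on $\mathcal X$. For some $p>0$, we replace the Lipschitz assumption by the following conditions.

- **(G)** The map $\epsilon\mapsto A(\cdot,\epsilon)\in\mathbb B$ is continuous, and $\|A(\cdot,\epsilon)\|\le C_A(1+|\epsilon|^p)$.
- **(H)** There is a continuous $H:\mathbb R^s\to\mathbb B$ with $H(\lambda z)=\lambda^pH(z)$ for $\lambda\ge0$, such that $\|A(\cdot,\epsilon)-H(\epsilon)\|=o(|\epsilon|^p)$ as $|\epsilon|\to\infty$.

For (1) with $\mu$ and $\Sigma$ bounded, (G) holds for every continuous $F$ with growth of order $p$. If $F(y)=F_\infty(y)+o(|y|^p)$ with $F_\infty$ continuous and $p$-homogeneous, then (H) holds with $H(z)(x)=F_\infty(L(x)z)$. Both conditions hold with $p=1$ for KG with affine $g$ (Appendix A.2).

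Define
$$
\mathcal Z=\bigl\{z=(z^1,\dots,z^\kappa)\in(\mathbb R^s)^\kappa:\ \text{for each slot }a,\ P_az^k\ne0\text{ for at most one }k\bigr\},
$$
$$
\psi_z=\alpha+\sum_{k=1}^\kappa H(z^k),\qquad I(\psi)=\inf\bigl\{\tfrac12|z|^2:z\in\mathcal Z,\ \psi_z=\psi\bigr\},
$$
$$
J(\delta)=\inf\Bigl\{\tfrac12|z|^2:z\in\mathcal Z,\ \sup_{\{\rho>\delta\}}\psi_z=\sup_{\mathcal X}\psi_z\Bigr\},
$$
where $|z|^2=\sum_k|z^k|^2$ and $\inf\emptyset=\infty$.

**Theorem 4.** *Suppose (i) the base samples come from a scrambled sequence with $\tau=0$, through the inverse CDF or a block map, and (ii) condition (G) holds. Then*

1. *for every $\delta>0$ there are $K<\infty$ and $\beta>0$ with $\mathbb P(\|\hat\alpha_N-\alpha\|>\delta)\le Ke^{-\beta N^{2/p}}$ for all $N$.*

*If also (iii) condition (H) holds, then*

2. *$I$ has compact level sets, and for every Borel set $\Gamma\subset\mathbb B$,*
$$
-\inf_{\Gamma^\circ}I\le\liminf_{N}\frac{\log\mathbb P(\hat\alpha_N\in\Gamma)}{N^{2/p}}\le\limsup_N\frac{\log\mathbb P(\hat\alpha_N\in\Gamma)}{N^{2/p}}\le-\inf_{\overline\Gamma}I;
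$$
3. *$J:(0,\infty)\to(0,\infty]$ is nondecreasing, and wherever it is right-continuous, hence for all but countably many $\delta$,*
$$
\lim_{N\to\infty}N^{-2/p}\log\mathbb P\bigl(\rho(\hat x_N)>\delta\bigr)=-J(\delta).
$$

At this scale, failure is caused by at most $\kappa$ base samples of size about $N^{1/p}$. For EI with $s=1$, the functions $\psi_z$ are $\alpha+w\sigma$ with $w\ge0$, so failure takes the form of a spurious exploration bonus. Consider two candidates, the worse of which has gap $\rho_0$ and standard deviation $\sigma_2>\sigma_1$. It is selected with probability
$$
\exp\Bigl(-(1+o(1))\frac{N^2\rho_0^2}{2(\sigma_2-\sigma_1)^2}\Bigr).
$$

By Proposition 1, the speed $N^{2/p}$ is optimal for every $p$. In particular, for $p>2$ no sampler with Gaussian marginals satisfies a bound $Ke^{-\beta N}$ in general.

### 5.2 An Optimal Map

**Theorem 5.** *Fix $\delta>0$.*

1. *For the base samples of Theorem 4, $\lim_NN^{-2}\log\pi^1_N(\delta)=-\delta^2/(2\kappa)$.*
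2. *For arbitrary base samples with $\mathcal N(0,I_s)$ marginals, $\liminf_NN^{-2}\log\pi^1_N(\delta)\ge-\delta^2/2$.*
3. *For every problem satisfying (G) and (H), $J_{\rm radial}\ge J_{\rm block}\ge J_{\rm inverse\ CDF}$ for any block map, and likewise for $I$.*

The worst-case exponents are thus $\delta^2/(4s)$ for the inverse CDF, $\delta^2/s$ for Box–Muller, and the optimal $\delta^2/2$ for the radial map.

## 6 Discussion and Outlook

Scrambling raises the speed at which SAA failures disappear from $N$ to $N^2$. For Sobol' points the exponent solves a finite-dimensional variational problem, and the radial map removes the dimension from its worst-case value.

These are results about tails, and they have three limitations. First, (3) becomes informative at accuracy $\delta$ only when $N$ is at least of order $\delta^{-s/\nu}$. Theorem 3 shows that this is unavoidable over the classes $\mathcal F_\nu$, although the typical error on a given problem may be much smaller than $r_N$. Second, Theorem 5 does not compare variances. Third, our optimality statements concern equal-weight averages with exact Gaussian marginals. Clipping the samples at the level $R$ of Appendix A.1 introduces a bias of at most $\Lambda s/N$ and makes the bound $C\Lambda r_N$ hold with probability one. It would be interesting to find the exact threshold for specific utilities such as parallel EI.

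# Appendix

## A Auxiliary Results and Proofs for Section 4

In A.1, $C$ denotes constants that depend only on $b,t,s$. We use two elementary facts about a $(t,n,s)$-net and a $b$-adic box of volume $b^{-\ell}$ with $\ell\le n-t$. The box contains exactly $b^{n-\ell}$ points of the net. After rescaling to the unit cube, these points form a $(t,n-\ell,s)$-net.

### A.1 The Non-Asymptotic Bound

**Lemma 1.** *Let $(w^i)$ be a $(t,n,s)$-net with $n\ge t$. Let $\psi$ be 1-Lipschitz on $[0,1]^s$, and also convex if $\nu=2$. Then*
$$
\Bigl|\sum_i\psi(w^i)-b^n\!\int\psi\Bigr|\le C E_n,\qquad E_n:=\begin{cases}b^{n(1-\nu/s)},&s>\nu,\\ n+1,&s\le\nu.\end{cases}
$$

*Proof.* By the error of a function we mean the absolute difference between its net average and its integral. Let $k=\lfloor(n-t)/s\rfloor$. Every $b$-adic cube of side $b^{-l}$ with $l\le k$ contains its exact share of points. The error of $\psi$ is therefore at most $\sqrt s\,b^{-k}$, which settles $\nu=1$.

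For $\nu=2$, extend $\psi$ to the convex 1-Lipschitz function $\inf_w\{\psi(w)+|\cdot-w|\}$ on $\mathbb R^s$. For a cube $Q$ with side $h=b^{-l}$ and center $c$, let $\lambda_Q$ be a supporting affine function of $\psi$ at $c$, and put $d_Q=\sup_Q(\psi-\lambda_Q)$. The function $\psi-\lambda_Q$ is convex and nonnegative, and $Q$ lies in the convex hull of the points $c\pm she_j$. Hence
$$
d_Q\le\sum_{j=1}^s\bigl[\psi(c+she_j)+\psi(c-she_j)-2\psi(c)\bigr].
$$
Sum the $j$th term along a row of cubes in direction $j$. It telescopes to at most $2s$ first differences of step $sh$, so the sum is at most $2s^2h$. There are $h^{1-s}$ rows in each direction. Summing over all cubes of level $l$ gives
$$
\sum_Qh^sd_Q\le2s^3b^{-2l}. \tag{4}
$$

Let $\psi_l$ equal $\lambda_Q$ on each cube $Q$ of level $l$, and write
$$\psi=\psi_0+\sum_{l=1}^k(\psi_l-\psi_{l-1})+(\psi-\psi_k).$$
By (4), the last term has error at most $Cb^{-2k}$.

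The rescaled points in a cube $Q$ of level $l$ form a $(t,n-sl,s)$-net, so each of their coordinate means is within $b^{t-n+sl}/2$ of $1/2$. For an affine function $\lambda$, the average over these points thus differs from the mean over $Q$ by at most $b^{t-n+sl}\sup_Q|\lambda|$. On $Q$, the function $\psi_l-\psi_{l-1}$ is affine and bounded in absolute value by $d_Q+d_{Q'}$, where $Q'$ is the parent of $Q$. By (4), its error is at most $Cb^{-n+(s-2)l}$. The affine function $\psi_0$ has gradient of norm at most 1, so its error is at most $Cb^{-n}$.

The total error is at most $C\bigl(b^{-2k}+b^{-n}\sum_{l=0}^kb^{(s-2)l}\bigr)\le Cb^{-n}E_n$. ∎

Now let $\epsilon^i=\Phi^{-1}(u^i)$. Let $M$ be the least integer with $b^M\ge4N$, and define $R$ by $\bar\Phi(R)=b^{-M}$. Then $0<R\le\sqrt{2\log(4bN)}$. Log-concavity of $\bar\Phi$ gives
$$
\bar\Phi(R+y)\le2\bar\Phi(R)\bar\Phi(y)\le\frac{\bar\Phi(y)}{2N}\qquad(y\ge0). \tag{5}
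$$
Integrating over $y$ yields
$$
\mathbb E\sum_{j=1}^s(|\epsilon_j|-R)_+\le s/N. \tag{6}
$$
Put $Y_{j,\pm}=\max_{i\le N}(\pm\epsilon_j^i-R)_+$ and $Y=\sum_{j,\pm}Y_{j,\pm}$.

**Lemma 2.** *Almost surely, $\sup_{\varphi\in\mathcal F_\nu}|\Delta_N(\varphi)|\le Cr_N+b^\tau Y/N$.*

*Proof.* **Clipping.** Assume $\varphi(0)=0$. Let $\bar\varphi$ be $\varphi$ composed with the projection onto $[-R,R]^s$. Then $|\bar\varphi|\le\sqrt sR$ and $|\varphi-\bar\varphi|(\epsilon)\le\sum_j(|\epsilon_j|-R)_+$. By (S1), each of the two end intervals of length $b^{-M}$ contains at most $b^\tau$ of the numbers $u^1_j,\dots,u^N_j$. Together with (6), this gives
$$|\Delta_N(\varphi)-\Delta_N(\bar\varphi)|\le(b^\tau Y+s)/N.$$
It remains to show that $|\Delta_N(\bar\varphi)|\le Cr_N$.

**A partition adapted to $\Phi^{-1}$.** Partition $(0,1)$ into the maximal $b$-adic intervals whose closures avoid $0$ and $1$. There are at most $2b$ of each length. The distance of each from $\{0,1\}$ is at least its length.

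On such an interval $[c,c+h)$, put $T(w)=\Phi^{-1}(c+hw)$ for $w\in[0,1]$. With $z=T(w)$, the Mills ratio bound gives
$$h\le\bar\Phi(|z|)\le\Phi'(z)\min(2,1/|z|).$$
Hence $|T'|=h/\Phi'(z)\le2$ and $|T''|=h^2|z|/\Phi'(z)^2\le2$.

Products of these intervals partition $(0,1)^s$ into boxes, of which at most $(2b)^s\ell^{s-1}$ have volume $b^{-\ell}$. On a box, let $T$ denote the product of the maps above. Then $\varphi\circ T$ is 2-Lipschitz.

A convex 1-Lipschitz function $\varphi_1$ is a supremum of affine functions with gradients $|v|\le1$. For each such $v$, the function $\langle v,T(w)\rangle+|w|^2$ has a nonnegative diagonal Hessian. So $\varphi_1\circ T+|w|^2$ is convex. For $\varphi\in\mathcal F_2$, it follows that $\varphi\circ T$ is a difference of two convex $C$-Lipschitz functions on the cube.

**Summation.** Split the first $N$ points into consecutive blocks of sizes $b^n\le N$, largest first, with fewer than $b$ blocks of each size. Fix a block, and call a box *large* if its volume $b^{-\ell}$ satisfies $\ell\le n-t$. A large box has distance at least $b^{-n}\ge b^{-M}$ from the boundary, so no clipping occurs on it. By Lemma 1, it contributes at most $CE_{n-\ell}$ to $N|\Delta_N(\bar\varphi)|$.

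The other boxes have total volume $V\le C(n+1)^{s-1}b^{-n}$. They contain exactly $b^nV$ points of the block, because the large boxes contain their exact share. They therefore contribute at most $2\sqrt sRb^nV$.

The block as a whole contributes at most
$$
C\sum_{1\le\ell\le n-t}\ell^{s-1}E_{n-\ell}+CR(n+1)^{s-1}.
$$
The first term is at most $Cb^{n(1-\nu/s)}$ if $s>\nu$, and at most $C(n+1)^3$ if $s\le\nu\le2$. Summing over the blocks gives $CNr_N$. ∎

**Lemma 3.** *For all $y>0$, $\mathbb P(Y>s+y)\le e^{-y^2/(4s)}$.*

*Proof.* A union bound and (5) give $\mathbb P(Y_{j,\pm}>y)\le\bar\Phi(y)$. The events $\epsilon^i_j>R+y$ and $\epsilon^k_j<-R-y'$ force different first digits. By (S3), their joint probability is at most twice the product of their probabilities. Summing over $i$ and $k$, and using (5), we get
$$\mathbb P(Y_{j,+}>y,\ Y_{j,-}>y')\le\bar\Phi(y)\bar\Phi(y').$$

For $\lambda>0$, write $e^{\lambda Y_{j,\pm}}=1+\int_0^\infty\lambda e^{\lambda y}\mathbf 1\{Y_{j,\pm}>y\}\,dy$ and multiply out. Independence over $j$ gives
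$$\mathbb Ee^{\lambda Y}\le\bigl(\mathbb Ee^{\lambda G_+}\bigr)^{2s},\qquad G\sim\mathcal N(0,1).$$
The Gaussian concentration inequality [25, Theorem 5.5] states that $\mathbb Ee^{\lambda(\psi(G)-\mathbb E\psi(G))}\le e^{\lambda^2/2}$ for 1-Lipschitz $\psi$. Since $\mathbb EG_+\le1/2$, we obtain $\mathbb Ee^{\lambda Y}\le e^{s\lambda+s\lambda^2}$. Apply Markov's inequality with $\lambda=y/(2s)$. ∎

**Proof of Theorem 1.** We have $\|\hat\alpha_N-\alpha\|\le\Lambda\sup_{\mathcal F_\nu}|\Delta_N|$. Apply Lemma 2, and Lemma 3 with $y=N\delta b^{-\tau}$. Absorbing $sb^\tau/N$ into $Cr_N$ proves (3). With $\delta=r_N$ the right side of (3) is summable in $N$, so claim 1 follows from (2) and the Borel–Cantelli lemma.

For claim 3, we may assume that the compact set $\{x:\operatorname{dist}(x,\mathcal X^*)\ge\delta\}$ is nonempty. Let $\rho_\delta>0$ be the minimum of $\rho$ on it. For large $N$ we have $2\Lambda Cr_N+\eta_N<\rho_\delta/2$. Then (2), and (3) with $\rho_\delta/(4\Lambda)$ in place of $\delta$, give the bound. The finitely many other $N$ are absorbed into $K$. Claim 2 follows from claim 3 by Borel–Cantelli. ∎

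### A.2 The Knowledge Gradient

**Proof of Theorem 2.** Let $W=W(x',x)=\operatorname{Cov}(f(x'),f(x)\mid\mathcal D)\,L^\sigma(x)^{-T}$, where $\mathcal D$ is the current data. Given $\mathcal D_{x,\epsilon}$, the vector $f(x')$ is Gaussian with mean $\mu(x')+W\epsilon$ and covariance $\Sigma(x')-WW^T\succeq0$. In particular, $\|W\|_{\rm op}\le\|\Sigma(x')\|_{\rm op}^{1/2}$. With $S=(\Sigma(x')-WW^T)^{1/2}$ and a standard Gaussian vector $\zeta$,
$$
A_{\rm KG}(x,\epsilon)=\max_{x'\in\mathbb X}\mathbb E_\zeta\, g\bigl(\mu(x')+W\epsilon+S\zeta\bigr).
$$
Each function under the maximum is $\Lambda$-Lipschitz in $\epsilon$, and is convex if $g$ is. Both properties pass to the maximum.

Since $\mu$, $W$ and $S$ are continuous and $\mathbb X$ is compact, $A_{\rm KG}$ is jointly continuous. Its expectation is continuous by dominated convergence. So Theorem 1 applies. ∎

If $g(y)=\langle c,y\rangle+c_0$, then $A_{\rm KG}(x,\epsilon)$ differs from $H(\epsilon)(x)=\max_{x'}\langle c,W(x',x)\epsilon\rangle$ by a bounded function. This gives (G) and (H) with $p=1$.

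### A.3 Lower Bounds

**Proof of Proposition 1.** The gap in $\sigma$ and the boundedness of $\mu$ give constants $c,c'>0$ with
$$A(x_0,\epsilon)-A(x,\epsilon)\ge c\,\epsilon_+^p-c'\qquad\text{for all }x\notin U,\ \epsilon\in\mathbb R.$$
Hence $\hat x_N\in U$ whenever $N^{-1}\sum_i(\epsilon^i)_+^p>B_0:=(c'+\sup_N\eta_N)/c$. This occurs if $\epsilon^1>(B_0N)^{1/p}$, which has probability at least $e^{-BN^{2/p}}$ for a suitable $B$. It also occurs if all $\epsilon^i$ exceed $B_0^{1/p}$. For i.i.d. samples, that event has probability $\bar\Phi(B_0^{1/p})^N$. ∎

**Proof of Theorem 3.** *Claim 1.* The upper bound follows from (3). For the lower bound, take $\varphi(\epsilon)=(\max_j|\epsilon_j|-R)_+$. It is convex and 1-Lipschitz, and $\mathbb E\varphi\le s/N$ by (6).

Every pattern of first digits occurs infinitely often in $(v^i)$. So we can fix $2s$ distinct indices $i(j,\pm)$ such that $v_j^{i(j,+)}$ and $v_j^{i(j,-)}$ have different first digits for each $j$. Let $N$ exceed these indices, and put $y=R+(N\delta_N+s)/(2s)$.

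By (S2) and (S3), the event that $\pm\epsilon_j^{i(j,\pm)}>y$ for all $(j,\pm)$ has probability at least $\bar\Phi(y)^{2s}$. On this event $\Delta_N(\varphi)>\delta_N$, since $\varphi\ge0$. Because $s>\nu$, we have $R+1=o(N\delta_N)$. Therefore
$$2s\log\bar\Phi(y)\sim-sy^2\sim-N^2\delta_N^2/(4s).$$

*Claim 2.* Let $k$ be least with $b^k\ge8(2N)^{1/s}$, and put $h=b^{-k}$. At least $(4h)^{-s}\ge2N$ of the $b$-adic cubes of side $h$ lie in $[1/4,3/4]^s$. Choose $N$ of them that contain none of $v^1,\dots,v^N$, and let $c_Q$ denote their lower corners. Fix a nonzero smooth $\omega\ge0$ with compact support in $(0,1)^s$, and set
$$
\varphi_0(\epsilon)=h^\nu\sum_Q\omega\bigl((\Phi(\epsilon)-c_Q)/h\bigr).
$$
This function is supported in $[-1,1]^s$, and its derivatives up to order $\nu$ are bounded uniformly in $N$. Its mean is $Nh^{s+\nu}\int\omega\ge c_1N^{-\nu/s}$.

The convex Lipschitz function $\sqrt{1+|\epsilon|^2}$ has a uniformly positive definite Hessian on $[-1,1]^s$. When $\nu=2$, adding a fixed multiple of it to $\varphi_0$ therefore gives a convex function. Thus, for both values of $\nu$, we have $\varphi=-c_2\varphi_0\in\mathcal F_\nu$ for some $c_2>0$ independent of $N$.

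The nested scramble determines the first $k$ digits through at most $sb^k$ independent uniform permutations. All of them are the identity with probability at least $(b!)^{-sb^k}\ge\exp(-C'N^{1/s})$. In that case $\varphi$ vanishes at every sample, so $\Delta_N(\varphi)\ge c_1c_2N^{-\nu/s}$. ∎

## B Auxiliary Results and Proofs for Section 5

Put $\gamma_N=N^{1/p}$. For a slot $a$ and $y>0$, the event $|P_a\epsilon^i|>y$ says that one fixed coordinate of $u^i$ lies in an end interval of $(0,1)$. This interval has length $G_a(y):=\mathbb P(|P_a\epsilon|>y)\le Ce^{-y^2/4}$.

Since $\tau=0$, the first $N$ values of a coordinate lie in distinct $b$-adic intervals of length $b^{-n}$, where $N\le b^n<bN$. Hence, almost surely,
$$
\#\{i\le N:|P_a\epsilon^i|>y\}\le\lceil bNG_a(y)\rceil. \tag{7}
$$
Choose $0<R_N=O(\sqrt{\log(eN)})$ with $G_a(R_N)\le1/(bN)$ for all $a$. By (7), at most one sample exceeds $R_N$ in each slot. Call a sample *exceptional* if it exceeds $R_N$ in some slot, and *ordinary* otherwise. There are at most $\kappa$ exceptional samples.

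List the exceptional samples in order of their indices. In each, keep only the components $P_a\epsilon^i$ of norm above $R_N$, and divide by $\gamma_N$. Padding the list with zeros gives $Z_N\in\mathcal Z$. The $k$th exceptional sample then has the form
$$
\gamma_NZ_N^k+\xi^k,\qquad|\xi^k|\le\sqrt\kappa R_N=o(\gamma_N). \tag{8}
$$
Below, every $o(1)$ is bounded by a deterministic null sequence.

**Lemma 4.** *Under (G), almost surely $\bigl\|N^{-1}\sum_{i\ {\rm ordinary}}A(\cdot,\epsilon^i)-\alpha\bigr\|=o(1)$.*

*Proof.* Let $\varphi$ be continuous with compact support in $\mathbb R^s$. Its composition with the Gaussian map is bounded and a.e. continuous on the cube, and hence Riemann integrable. By (S1), the number of points in a fixed $b$-adic cube differs from $N$ times its volume by at most a deterministic constant. Upper and lower Riemann sums therefore give $\Delta_N(\varphi)=o(1)$.

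The same holds for continuous compactly supported $\mathbb B$-valued functions. Indeed, a partition of unity approximates them uniformly by finite sums of such scalar functions times fixed elements of $\mathbb B$. For these functions, removing the exceptional samples changes the average by $O(1/N)$.

Next, (7) gives, uniformly in $N$,
$$
\frac1N\sum_{i\ \rm ordinary}|P_a\epsilon^i|^{p+1}\le\int_0^{R_N}(p+1)y^p\Bigl(bG_a(y)+\frac1N\Bigr)dy\le C.
$$
Multiply $A$ by a continuous compactly supported cutoff with values in $[0,1]$ that equals 1 on $\{|\epsilon|\le M_0\}$, where $M_0\ge1$. By (G) and the last display, this changes both the ordinary part of the average and $\alpha$ by at most $C/M_0$. Let $N\to\infty$ and then $M_0\to\infty$. ∎

**Lemma 5.** *For $y>0$, $\limsup_N\gamma_N^{-2}\log\mathbb P(|Z_N|>y)\le-y^2/2$.*

*Proof.* For $0<\lambda<1/2$,
$$
e^{\lambda\gamma_N^2|Z_N|^2}\le\prod_a\Bigl(1+\sum_{i\le N}e^{\lambda|P_a\epsilon^i|^2}\mathbf 1\{|P_a\epsilon^i|>R_N\}\Bigr).
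$$
Each summand has expectation at most $C_\lambda:=\mathbb Ee^{\lambda|\epsilon|^2}<\infty$. For block maps, the factors are independent by (S2). For the inverse CDF they are independent across $j$. Within a coordinate, (S3) bounds the expected product of a $(j,+)$ summand and a $(j,-)$ summand by $2C_\lambda^2$.

In both cases the expectation of the product is at most $2^\kappa(1+C_\lambda N)^\kappa=e^{o(\gamma_N^2)}$. Apply Markov's inequality and let $\lambda\uparrow1/2$. ∎

**Proof of Theorem 4.** *Claim 1.* On the event $\{|Z_N|\le y\}$, Lemma 4, (8) and (G) give $\|\hat\alpha_N-\alpha\|\le\kappa C_Ay^p+o(1)$. Choose $y>0$ with $\kappa C_Ay^p<\delta$ and apply Lemma 5.

*Claim 2.* By (G) and (H), for every $\eta>0$ there is $C_\eta$ with $\|A(\cdot,\epsilon)-H(\epsilon)\|\le\eta|\epsilon|^p+C_\eta$. Also $H(\epsilon)/N=H(\epsilon/\gamma_N)$, and $H$ is uniformly continuous on bounded sets. With Lemma 4 and (8), this shows that for each fixed $y$,
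$$
\|\hat\alpha_N-\psi_{Z_N}\|=o(1)\quad\text{on }\{|Z_N|\le y\}. \tag{9}
$$
The cone $\mathcal Z$ is closed and $z\mapsto\psi_z$ is continuous. Hence
$$\mathcal K_y:=\{\psi_z:z\in\mathcal Z,\ |z|\le y\}=\{I\le y^2/2\}$$
is compact.

For the upper bound, let $\Gamma$ be closed and let $y>0$ satisfy $y^2/2<\inf_\Gamma I$. Then $\Gamma$ has positive distance from $\mathcal K_y$. By (9), for large $N$ the event $\hat\alpha_N\in\Gamma$ implies $|Z_N|>y$. Lemma 5 gives the bound.

For the lower bound, let $\Gamma$ be open and let $z\in\mathcal Z$ satisfy $\psi_z\in\Gamma$. If some slot is unused by $z$, then fewer than $\kappa$ of the $z^k$ are nonzero. We may then replace a zero entry by an arbitrarily small vector in that slot. So it suffices to treat the case in which each slot $a$ has a unique $k(a)$ with $w_a:=P_az^{k(a)}\ne0$.

Fix distinct indices $i_1,\dots,i_\kappa$. For the inverse CDF, choose them so that the points $v^{i_{k(j,+)}}$ and $v^{i_{k(j,-)}}$ have different first digits in coordinate $j$, for every $j$. This is possible because $k(j,+)\ne k(j,-)$ and every pattern of first digits occurs infinitely often. For $0<\eta<\min_a|w_a|$, consider
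$$
\mathcal E_N=\bigcap_a\bigl\{|P_a\epsilon^{i_{k(a)}}-\gamma_Nw_a|<\eta\gamma_N\bigr\}.
$$
For large $N$, (S2) and (S3) show that $\mathbb P(\mathcal E_N)$ is at least the product of the $\kappa$ individual probabilities. Each of these is at least $c\exp(-(\gamma_N|w_a|+1)^2/2)$, by integrating the Gaussian density over a unit ball in the relevant block or coordinate. Thus
$$\liminf_N\gamma_N^{-2}\log\mathbb P(\mathcal E_N)\ge-|z|^2/2.$$

On $\mathcal E_N$, for large $N$, the chosen samples exceed $R_N$ in all $\kappa$ slots. By (7) there are no other exceedances. Hence $Z_N$ is within $\sqrt\kappa\,\eta$ of a permutation of $z$. For small $\eta$ and large $N$, (9) gives $\hat\alpha_N\in\Gamma$ on $\mathcal E_N$. This proves the lower bound.

*Claim 3.* Monotonicity follows from the definition of $J$. If $\{\rho>\delta\}$ is empty, then $J(\delta)=\infty$ and the probability is zero. Otherwise, let
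$$D(\psi)=\sup_{\mathcal X}\psi-\sup_{\{\rho>\delta\}}\psi .$$
This functional is nonnegative and 2-Lipschitz on $\mathbb B$. Since $D(\alpha)\ge\delta$, we have $J(\delta)>0$.

If $y^2/2<J(\delta)$, then $D$ has a positive minimum on $\mathcal K_y$. The event $\rho(\hat x_N)>\delta$ implies $D(\hat\alpha_N)\le\eta_N$. By (9), for large $N$ it therefore implies $|Z_N|>y$. Lemma 5 bounds the upper limit by $-J(\delta)$.

Conversely, let $\delta'>\delta$, let $z$ be admissible in the definition of $J(\delta')$, and let $\lambda>1$. By homogeneity,
$$\psi':=\psi_{\lambda^{1/p}z}=\lambda\psi_z+(\lambda-1)(\rho-\alpha^*).$$
It follows that
$$
\sup_{\{\rho>\delta\}}\psi'-\sup_{\{\rho\le\delta\}}\psi'\ge(\lambda-1)(\delta'-\delta)>0.
$$
So, for large $N$, we have $\rho(\hat x_N)>\delta$ whenever $\hat\alpha_N$ lies in a small fixed ball around $\psi'$. By claim 2, the lower limit is at least $-\lambda^{2/p}|z|^2/2$. Let $\lambda\downarrow1$, optimize over $z$, and let $\delta'\downarrow\delta$. The lower limit is then at least $-J(\delta+)$, which proves the claim. ∎

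**Proof of Theorem 5.** *Claim 1.* Take $\mathcal X=\{\varphi\in\mathcal F_1:\varphi(0)=0\}$ and $A(\varphi,\epsilon)=\varphi(\epsilon)$, which satisfies (G) with $p=1$. Lemma 4 and (8) give
$$\sup_{\mathcal F_1}|\Delta_N|\le\sum_k|Z_N^k|+o(1)\le\sqrt\kappa\,|Z_N|+o(1).$$
By Lemma 5, the upper limit is at most $-\delta^2/(2\kappa)$.

For the lower limit, apply claim 2 of Theorem 4 to the single integrand $\varphi(\epsilon)=H(\epsilon)=|\epsilon|$. Let $z^1,\dots,z^\kappa$ each use one slot, all different, and let each have norm $\delta'/\kappa$ with $\delta'>\delta$. Then $\psi_z=\alpha+\delta'$ and $|z|^2/2=\delta'^2/(2\kappa)$. Let $\delta'\downarrow\delta$.

*Claim 2.* For $y>0$, take $\varphi(\epsilon)=(|\epsilon|-y)_+$, with mean $m_y$. Since $\varphi\ge0$, the event $\epsilon^1_1>y+N(\delta+m_y)$ implies $\Delta_N(\varphi)>\delta$, whatever the other samples are. The lower limit is therefore at least $-(\delta+m_y)^2/2$. Finally, $m_y\to0$ as $y\to\infty$.

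*Claim 3.* After padding with zeros, $\mathcal Z_{\rm radial}\subset\mathcal Z_{\rm block}\subset\mathcal Z_{\rm inverse\ CDF}$. Padding changes neither $|z|$ nor $\psi_z$, so the infima defining $I$ and $J$ are ordered as claimed. ∎
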